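# Teaching Off the Test: On the Complexity of Teaching Multiple Ridge Learners in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu and Lopes showed that teaching an interval of one-dimensional ridge regression learners to squared error $\epsilon$ with a shared training set takes $\Theta(\epsilon^{-1/2})$ items, even if the class is split into sections. We determine how far additional features can lower this cost when learners are graded by prediction error. Inputs lie in the unit ball of $\mathbb R^d$, and we take the worst case over test distributions on the ball and targets of norm at most one. For a fixed class we prove matching upper and lower bounds for every $d$, with or without sections. The cost stays of order $\epsilon^{-1/2}$ up to $d=\epsilon^{-1/2}$, falls to order $\log^2(1/\epsilon)$ at $d=1/\epsilon$, and ends at order $\log(1/\epsilon)$. If labels are bounded by a constant of at least 2, the descent stops at $\log^2(1/\epsilon)$. For unrestricted labels and sufficiently large $d$, we find the class teaching dimension to within one item, and an asymptotically optimal partition whose sections are governed by the ratio $3+2\sqrt2$.

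---

The teaching dimension (TD) is the size of the smallest training set that makes a learner acquire a target model [Goldman and Kearns, 1995]. For a single ridge regression learner it is at most one [Liu *et al.*, 2016]. Zhu *et al.* [2017] asked what happens when one training set must serve a whole class of ridge learners with different regularization weights. They solved the problem in one dimension, both for a single lecture and for a class partitioned into sections. For a fixed class, both answers grow like $\epsilon^{-1/2}$.

Later work on multiple learners has mostly turned to other models. Yeo *et al.* [2019] teach $N$ gradient learners sequentially with $O(\min\{d,N\}\log(1/\epsilon))$ examples. Lopes and Melo [2019] treat inverse reinforcement learners, and Zhang *et al.* [2023] treat iterative nonparametric learners. Kumar *et al.* [2021] grade a single kernel learner by its test risk. We know of no published improvement on the two ridge formulas.

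One might expect more features to make a class harder to teach. We show that, under prediction error, they can make it exponentially easier for *every* test distribution and target. Any test distribution on a high-dimensional ball has directions that it barely examines, and a lecture can push the students' disagreement into those directions. Our lower bounds show how much can be gained in this way, and that no other lecture or partition gains more than a constant factor beyond it.

Several ingredients have precedents. That low-variance directions can absorb error is the idea behind benign overfitting [Bartlett *et al.*, 2020]. Our lectures make each student perform Richardson extrapolation, which Bach [2021] applied to ridge estimators by combining several fits. Chebyshev nodes are the known way to keep extrapolation weights small [Hoel and Levine, 1964; Low *et al.*, 2019; Epstein *et al.*, 2022; Krebsbach *et al.*, 2022]. The lower bounds use Fejér-type test polynomials, in the spirit of Borwein *et al.* [1999], and adapt the classical proof of the Remez inequality [Borwein and Erdélyi, 1995]. The optimality of coalescing real poles has an analogue in [Borwein, 1983]. Apart from standard facts about Chebyshev polynomials, everything we use is proved below.

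## 1 Limitation of One-Dimensional Classroom Teaching

A *lecture* $D=(X,Y)$ consists of $n$ items $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $\|x_i\|\le1$. As in [Zhu *et al.*, 2017], labels are unrestricted unless we say otherwise. Student $\lambda$ learns

$$A_\lambda(D)=(X^\top X+\lambda I)^{-1}X^\top Y .$$

The class is $\Lambda=[\lambda^L,\lambda^U]$ with $0<\lambda^L<\lambda^U$. We put

$$w=\lambda^U-\lambda^L,\qquad \kappa=\frac{1+\lambda^U}{1+\lambda^L}.$$

**Definition 1 (Task)** *A task is a target $\theta^*$ with $\|\theta^*\|\le1$ together with a test distribution on the unit ball. With $\Sigma=\mathbb E[xx^\top]$, the failure of a model $\theta$ is its prediction error*

$$\rho(\theta)=\mathbb E\,(x^\top\theta-x^\top\theta^*)^2=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).$$

*Student $\lambda$ passes under $D$ if $\rho(A_\lambda(D))\le\epsilon$.*

Note that $\operatorname{tr}\Sigma\le1$. The teacher knows the task.

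**Definition 2 (Worst-Case Teaching Dimensions)** *The class TD of a task is the least size of a lecture under which all of $\Lambda$ passes. Its partition TD is the least total number of items when $\Lambda$ may be partitioned into arbitrary sections, each with its own lecture. We write $TD(d,\epsilon)$ and $PTD(d,\epsilon)$ for their suprema over all tasks in $\mathbb R^d$.*

Clearly $PTD\le TD$. For $d=1$ the worst task has $\Sigma=|\theta^*|=1$, and $\rho$ is then the failure function of Zhu *et al.* [2017]. For $\epsilon<1$, their Theorems 2 and 4 give

$$TD(1,\epsilon)=\Big\lceil\max\Big\{\frac{w}{2\sqrt\epsilon}-\frac{\lambda^L+\lambda^U}2,\,1\Big\}\Big\rceil,\qquad PTD(1,\epsilon)=\Big\lceil\log\kappa\Big/\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big\rceil. \tag{1}$$

A second feature can already change the picture.

**Example 1** *Let $\Lambda=[1,2]$ and $\theta^*=e_1\in\mathbb R^2$, and let the test always ask $x=e_1$. Present $((1,1)/\sqrt2,\,6\sqrt2)$ twice and $((1,-1)/\sqrt2,\,-6\sqrt2)$ once. Then*

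$$A_\lambda(D)=\frac{12}{\lambda+2}(1,1)-\frac6{\lambda+1}(1,-1).$$

*The first coordinate is $6\lambda/((\lambda+1)(\lambda+2))$, which stays in $[1,1.03]$ on $\Lambda$. The second ranges from 7 to 5, but it is never tested. By (1), accuracy $0.03$ costs 16 items in one dimension.*

Logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\Lambda$, and on the label bound when there is one.

The Chebyshev polynomial $T_k$ satisfies $T_k(\cos x)=\cos kx$ and $T_k(\cosh x)=\cosh kx$. For $0<t_-<t_+$, the *Chebyshev nodes* of $[t_-,t_+]$ are $t_j=t_-+(t_+-t_-)\sin^2\frac{j\pi}{2k}$, $j=0,\dots,k$. They satisfy

$$\sum_{j=0}^k\prod_{i\ne j}\Big|1-\frac{t_j}{t_i}\Big|^{-1}=T_k\Big(\frac{t_++t_-}{t_+-t_-}\Big). \tag{2}$$

Indeed, $\prod_{i\neq j}(1-t_j/t_i)^{-1}$ is the $j$-th Lagrange basis polynomial evaluated at $0$, and it has sign $(-1)^j$. The polynomial $T_k\big(\frac{t_++t_--2t}{t_+-t_-}\big)$ equals $(-1)^j$ at $t_j$. Interpolating it and evaluating at $0$ gives (2).

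## 2 Lectures as Rational Functions

We first translate teaching into approximation of the constant $1$ by a rational function of $\lambda$. The number of items pays for the poles, and the room in the weakly tested directions pays for the coefficients.

**Lemma 1** *For a lecture with $n$ items, $f(\lambda)=e_1^\top A_\lambda(D)$ has the form $\sum_{j=1}^r b_j/(\lambda+s_j)$, where $r\le n$, $s_j>0$ and $\sum_j s_j\le n$. Moreover, for all $\lambda>0$,*

$$\sum_j\frac{|b_j|}{\lambda+s_j}\le\|A_\lambda(D)\|,\qquad \sum_j\frac{|b_j|}{\sqrt{s_j}}\le\|Y\|.$$

**Proof:** Take a singular value decomposition $X=\sum_{j=1}^r\sqrt{s_j}\,g_ju_j^\top$. Then $\sum_js_j=\sum_i\|x_i\|^2\le n$ and

$$A_\lambda(D)=\sum_j\frac{\sqrt{s_j}\,g_j^\top Y}{\lambda+s_j}\,u_j .$$

Hence $b_j=\sqrt{s_j}\,(g_j^\top Y)(e_1^\top u_j)$. Both inequalities follow from Cauchy–Schwarz, since $\sum_j(e_1^\top u_j)^2\le1$. ■

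The converse holds for every task.

**Lemma 2** *Let $0\le k<d$ and*

$$f(\lambda)=\sum_{j=0}^k\beta_j\frac{\lambda^L+s_j}{\lambda+s_j},\qquad s_j>0,\qquad B=\sum_j|\beta_j|>0 .$$

*Every task has a lecture with $\sum_j\lceil s_j\rceil$ items, and labels of magnitude at most $B\max_j(\lambda^L+s_j)/s_j$, such that*

$$\sqrt{\rho(A_\lambda(D))}\le|1-f(\lambda)|+\sqrt{\frac{B^2-f(\lambda)^2}{d-k}}\qquad(\lambda\in\Lambda). \tag{3}$$

*If $k=0$, the last term can be dropped.*

**Proof:** Scaling the labels scales all learned models, so we may assume $\|\theta^*\|=1$.

The $k+1$ smallest eigenvalues of $\Sigma$ are at most $1/(d-k)$, because $\operatorname{tr}\Sigma\le1$. The span of their eigenvectors contains a $k$-dimensional subspace $V$ orthogonal to $\theta^*$. The numbers $\sqrt{|\beta_j|/B}$ form a unit vector, so $\mathbb R\theta^*\oplus V$ has an orthonormal basis $u_0,\dots,u_k$ with $u_j^\top\theta^*=\sqrt{|\beta_j|/B}$.

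Let $n_j=\lceil s_j\rceil$ and $c_j=\operatorname{sgn}(\beta_j)\sqrt{B|\beta_j|}\,(\lambda^L+s_j)$. For each $j$, present $n_j$ copies of the item

$$\big(\sqrt{s_j/n_j}\;u_j,\ \ c_j/\sqrt{s_jn_j}\big).$$

The labels obey the stated bound. We have $X^\top X=\sum_js_ju_ju_j^\top$ and $X^\top Y=\sum_jc_ju_j$, so $A_\lambda(D)=\sum_jc_ju_j/(\lambda+s_j)$.

This vector has inner product $f(\lambda)$ with $\theta^*$, and norm at most $B$ when $\lambda\ge\lambda^L$. Thus

$$A_\lambda(D)-\theta^*=(f(\lambda)-1)\theta^*+z,\qquad z\in V,\quad\|z\|^2\le B^2-f(\lambda)^2 .$$

The triangle inequality for the seminorm $\sqrt{v^\top\Sigma v}$ gives (3). If $k=0$, then $z=0$. ■

All our lower bounds come from two tasks. Both have target $\theta^*=e_1$, and in both $f$ denotes the function of Lemma 1.

### 2.1 Case Study 1: A Test with a Uniform Background

The test asks $e_1$ with probability $1/2$, and a uniformly random unit vector otherwise. Thus $\Sigma=\frac12e_1e_1^\top+\frac1{2d}I$. Put

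$$\delta=\sqrt{2\epsilon},\qquad\omega=d\epsilon .$$

A passing student has $|1-f(\lambda)|\le\delta$ and $\|A_\lambda(D)-e_1\|^2\le2\omega$. Since $\|A_\lambda(D)\|^2=1+2(f(\lambda)-1)+\|A_\lambda(D)-e_1\|^2$, such a student satisfies

$$|1-f(\lambda)|\le\delta,\qquad\|A_\lambda(D)\|\le1+\delta+\omega. \tag{4}$$

### 2.2 Case Study 2: A One-Question Test

The test always asks $e_1$. A student passes exactly when $|1-f(\lambda)|\le\sqrt\epsilon$.

In both case studies, the students of $\Lambda$ who pass under a given lecture form a compact set. If $\epsilon<1/2$, nobody passes under the empty lecture. In Case Study 2 this remains true for all $\epsilon<1$.

## 3 Teaching the Whole Class

### 3.1 The Rate in Every Dimension

We will show that the class TD has the order of

$$H(d,\epsilon)=\begin{cases}\epsilon^{-1/2}, & d\le\epsilon^{-1/2},\\[4pt] \dfrac{(1+\log(d\sqrt\epsilon))^2}{d\epsilon}, & \epsilon^{-1/2}<d\le1/\epsilon,\\[10pt] \log(1/\epsilon)+\dfrac{\log^2(1/\epsilon)}{\log(1+d\epsilon)}, & d>1/\epsilon.\end{cases}$$

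The first lemma supplies the lectures.

**Lemma 3** *For every integer $k\ge1$ and every $0<a\le1$, there is a function $f$ of the form in Lemma 2 such that $0\le1-f\le a^23^{-k}/6$ on $\Lambda$, and*

$$B\le\cosh(2ka),\qquad\sum_j\lceil s_j\rceil=O\Big(\frac1{a^2}+\frac ka\Big),\qquad\max_j\frac{\lambda^L+s_j}{s_j}\le\frac32 .$$

**Proof:** For $j=0,\dots,k$ let

$$t_j=\frac{a^2+\sin^2(j\pi/2k)}{6\lambda^U},\qquad s_j=\frac1{t_j}-\lambda^L .$$

Since $t_j\le1/(3\lambda^U)$, we have $s_j>0$ and $(\lambda^L+s_j)/s_j\le3/2$. With $\Delta=\lambda-\lambda^L$, define

$$f(\lambda)=1-\prod_{j=0}^k\frac{t_j\Delta}{1+t_j\Delta}=\sum_{j=0}^k\frac{\beta_j}{1+t_j\Delta},\qquad\beta_j=\prod_{i\ne j}\Big(1-\frac{t_j}{t_i}\Big)^{-1}.$$

The second equality is the partial fraction expansion. It has the required form because $1/(1+t_j\Delta)=(\lambda^L+s_j)/(\lambda+s_j)$.

On $\Lambda$ we have $0\le t_0\Delta\le a^2/6$ and $0\le t_j\Delta\le1/3$, which gives the error bound. By (2),

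$$B=T_k(1+2a^2)=\cosh(2k\operatorname{arcsinh}a)\le\cosh(2ka).$$

Finally, $\sin(j\pi/2k)\ge j/k$ gives

$$\sum_j\lceil s_j\rceil\le k+1+6\lambda^U\sum_{j\ge0}\frac1{a^2+j^2/k^2}\le k+1+6\lambda^U\Big(\frac1{a^2}+\frac{\pi k}{2a}\Big).\qquad■$$

For the lower bound, consider Case Study 1 and a lecture with $n$ items. Suppose its passing set $E\subseteq\Lambda$ has Lebesgue measure $\mu w$ with $\mu>0$. Using the notation of Lemma 1, put

$$\lambda_0=\min E,\qquad p_j=\frac{|b_j|}{\lambda_0+s_j},\qquad v_j=\frac{\lambda^L}{\lambda^L+s_j},\qquad N=n\Big(1+\frac1{\lambda^L}\Big).$$

Order the terms so that $v_1\le\dots\le v_r$. Lemma 1 and (4) give

$$r\le N,\qquad\sum_j\frac1{v_j}\le N,\qquad \frac1N\le v_j<1,\qquad\sum_jp_j\le1+\delta+\omega. \tag{5}$$

Let $\|q\|_1$ be the sum of the absolute coefficients of a polynomial $q$. This norm is submultiplicative, and it equals $|q(-1)|$ when all roots of $q$ are real and positive.

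**Lemma 4** *Let $C_0=2e\lambda^U/w$. For every $k\ge1$ and every polynomial $q$ of degree at most $k$,*

$$|q(0)|\le\delta\,\|q\|_1(C_0/\mu)^k+\sum_jp_j|q(v_j)|. \tag{6}$$

**Proof:** Since $E$ is compact, we can choose $\lambda_0<\lambda_1<\dots<\lambda_k$ in $E$ so that $E\cap[\lambda_0,\lambda_i]$ has measure $i\mu w/k$. Then $|\lambda_i-\lambda_{i'}|\ge|i-i'|\mu w/k$.

The polynomial $P(s)=(s+\lambda^L)^kq\big(\lambda^L/(s+\lambda^L)\big)$ has degree at most $k$, and its coefficient of $s^k$ is $q(0)$. Hence

$$\frac{P(s)}{\prod_{i=0}^k(s+\lambda_i)}=\sum_{i=0}^k\frac{c_i}{s+\lambda_i},\qquad c_i=\frac{P(-\lambda_i)}{\prod_{i'\ne i}(\lambda_{i'}-\lambda_i)},\qquad\sum_ic_i=q(0).$$

We have $|P(-\lambda_i)|\le\|q\|_1(\lambda^U)^k$. Using $k^k/k!\le e^k$,

$$\sum_i|c_i|\le\|q\|_1\Big(\frac{k\lambda^U}{\mu w}\Big)^k\sum_{i=0}^k\frac1{i!\,(k-i)!}\le\|q\|_1(C_0/\mu)^k .$$

By (4), $q(0)$ differs from $\sum_ic_if(\lambda_i)$ by at most $\delta\sum_i|c_i|$. Exchanging the order of summation,

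$$\sum_ic_if(\lambda_i)=\sum_j\frac{b_j}{s_j+\lambda_0}\,q(v_j)\prod_{i=1}^k\frac{s_j+\lambda^L}{s_j+\lambda_i}.$$

Each product lies in $[0,1]$, and (6) follows. ■

**Lemma 5** *Let $0<\epsilon\le1/64$. In Case Study 1, a lecture under which a fraction $\mu>0$ of $\Lambda$ passes has $n=\Omega(\mu H(d,\epsilon))$ items. If its labels are bounded by $y_{\max}$ and $d>1/\epsilon$, then $n=\Omega(\mu\log^2(1/\epsilon))$.*

**Proof:** Put $G=10C_0/\mu$. Note that $1\le\log^2G\le G=O(1/\mu)$ and $N=\Theta(n)$. We apply Lemma 4 with three choices of $q$.

*Case $d\le1/\epsilon$.* Take $q(v)=T_k(1+2/N-2v)$. By (5), $|q(v_j)|\le1$. Also $q(0)\ge1+2k^2/N$, because $T_k$ is convex on $[1,\infty)$ and $T_k'(1)=k^2$. The roots of $q$ are positive, so $\|q\|_1=T_k(3+2/N)\le10^k$. Now (5) and (6) give

$$\frac{2k^2}N\le2\delta G^k+\omega\qquad\text{for all }k\ge1. \tag{7}$$

Let $R=d\sqrt\epsilon$, so that $\omega=R\sqrt\epsilon$.

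If $R<G$, then $k=1$ gives $N\ge1/(2G\sqrt\epsilon)$. This suffices: $(1+\log R)^2\le2R$ for $R\ge1$, so $H\le2/\sqrt\epsilon$ whenever $d\le1/\epsilon$.

If $R\ge G$, take $k=\lfloor\log R/\log G\rfloor\ge(1+\log R)/(4\log G)$. Then $\delta G^k\le\sqrt2\,\omega$, and (7) gives $N\ge k^2/(2\omega)=\Omega(\mu H)$.

*Case $d>1/\epsilon$.* We use the Fejér polynomial

$$F_\ell(v)=\frac{1-T_\ell(1-2v)}{2\ell^2v},\qquad F_\ell(\sin^2x)=\frac{\sin^2\ell x}{\ell^2\sin^2x}.$$

It has degree $\ell-1$ and $F_\ell(0)=1$. On $(0,1]$ it satisfies $0\le F_\ell(v)\le\min\{1,1/(\ell^2v)\}$. Its roots are positive, so $\|F_\ell\|_1=F_\ell(-1)\le6^\ell/\ell^2$.

Since some student passes, $r\ge1$. Set

$$m=\min\{r,\lceil\log6\omega\rceil\},\qquad\ell=\big\lceil\sqrt{eN/m}\,\big\rceil,\qquad q(v)=F_\ell(v)^m\prod_{i=1}^m\Big(1-\frac v{v_i}\Big).$$

Then $q(0)=1$. The degree of $q$ is $k=m\ell$, which is at most $3\sqrt{Nm}$ because $m\le N$.

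By (5) and the AM–GM inequality, $\prod_{i\le m}v_i^{-1}\le(N/m)^m$. We have $q(v_j)=0$ for $j\le m$. For $j>m$ we have $|1-v_j/v_i|\le v_j/v_i$ for all $i\le m$, so

$$|q(v_j)|\le(\ell^2v_j)^{-m}\,(v_jN/m)^m\le e^{-m}.$$

Thus the sum in (6) vanishes if $m=r$, and is at most $3\omega e^{-m}\le1/2$ otherwise. Also

$$\|q\|_1\le(6^\ell/\ell^2)^m(2N/m)^m\le6^k .$$

Therefore $1/2\le\delta G^k$. Since $\epsilon\le1/64$, this implies

$$k\log G\ge\tfrac14\log(1/\epsilon). \tag{8}$$

Hence $Nm=\Omega(\mu\log^2(1/\epsilon))$. Using $m\le N$ gives $N=\Omega(\sqrt\mu\log(1/\epsilon))$, and $\sqrt\mu\ge\mu$. Using $m=O(\log(1+\omega))$ gives $N=\Omega(\mu\log^2(1/\epsilon)/\log(1+\omega))$. Together these give $N=\Omega(\mu H)$.

*Bounded labels.* Take $q=F_\ell$ and $k=\ell=\lceil2y_{\max}\sqrt{n/\lambda^L}\,\rceil$. We have

$$F_\ell(v_j)\le\frac1{\ell\sqrt{v_j}},\qquad p_j\le\frac{|b_j|}{\sqrt{s_j}}\sqrt{\frac{v_j}{\lambda^L}} .$$

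By Lemma 1, the sum in (6) is at most $\|Y\|/(\ell\sqrt{\lambda^L})\le1/2$. So (8) holds again, now with $k=O(\sqrt n)$. This gives $n=\Omega(\mu\log^2(1/\epsilon))$. ■

**Theorem 1** *Fix $\Lambda$. For all $d\ge1$ and $0<\epsilon\le1/64$,*

$$TD(d,\epsilon)=\Theta(H(d,\epsilon)).$$

*If labels are restricted to $[-y_{\max},y_{\max}]$ for a fixed $y_{\max}\ge2$, the same holds for $d\le1/\epsilon$, while $TD(d,\epsilon)=\Theta(\log^2(1/\epsilon))$ for all $d>1/\epsilon$.*

**Proof:** The lower bounds are Lemma 5 with $\mu=1$.

For $d\le\epsilon^{-1/2}$, apply Lemma 2 with $k=0$, $\beta_0=1$ and $s_0=\lambda^U/\sqrt\epsilon$. Then $|1-f|\le\sqrt\epsilon$ on $\Lambda$, and the labels are at most 2.

For $d>\epsilon^{-1/2}$, put

$$K=1+\log\frac{\min\{\omega,1\}}{\sqrt\epsilon},\qquad k=\lceil K\rceil,\qquad\alpha=\min\Big\{\operatorname{arcsinh}\frac{\sqrt\omega}4,\ 2k\Big\},\qquad a=\frac\alpha{2k}.$$

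Here $d\ge9$ and $k\le2+\log d$, so $d-k\ge d/2$. Take $f$ from Lemma 3, and let $\xi=a^23^{-k}/6$ be its error bound.

Since $a^2\le\min\{\omega,1\}$ and $3^{-k}\le e^{-K}$, we have $\xi\le\sqrt\epsilon/6$. On $\Lambda$,

$$B^2-f^2\le\sinh^2\alpha+2\xi\le2\sinh^2\alpha\le\omega/8 .$$

By (3), every student has $\sqrt\rho\le\sqrt\epsilon/6+\sqrt\epsilon/2$ and passes.

The lecture has $O(k^2/\alpha^2+k^2/\alpha)$ items. If $\alpha=2k$, this is $O(K)$. Otherwise $\min\{\alpha,\alpha^2\}=\Theta(\log(1+\omega))$. In either case the size is

$$O\big(K+K^2/\log(1+\omega)\big)=O(H).$$

If $\omega\le1$, the labels are at most $\frac32\cosh\alpha\le\frac38\sqrt{17}<2$. If $\omega>1$ and labels are bounded, use $\alpha=\operatorname{arcsinh}(1/4)$ instead. The error estimates remain valid, the labels stay below 2, and the size is $O(k^2)=O(\log^2(1/\epsilon))$. ■

Theorem 1 locates a threshold. In the worst case, up to $\epsilon^{-1/2}$ features save only a constant factor. Beyond that point the cost falls almost in proportion to $1/d$, until it becomes polylogarithmic at $d=1/\epsilon$. This exponential saving needs only labels in $[-2,2]$. Larger labels buy the last logarithmic factor, which is fully gained once $d\ge\epsilon^{-1-c}$ for any fixed $c>0$.

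### 3.2 The Exact Value in High Dimension

We now find the constants, including the dependence on the class. Labels are unrestricted. For $0<\epsilon<1$, put

$$L=\operatorname{arccosh}(\epsilon^{-1/2}),\qquad\phi(x)=\log\coth(x/2),\qquad\nu(E)=\int_E\frac{d\lambda}{1+\lambda}.$$

Thus $\nu(\Lambda)=\log\kappa$. Direct calculation gives $\cosh\phi(x)=\coth x$ and $\sinh x\,\sinh\phi(x)=1$. In particular, $\phi$ is a decreasing involution of $(0,\infty)$. Since $T_n(\coth(h/2))=\cosh(n\phi(h/2))$, for $h>0$ we have

$$T_n(\coth(h/2))\ge\epsilon^{-1/2}\iff h\le2\phi(L/n), \tag{9}$$

and likewise with strict inequalities.

**Lemma 6** *Let $0<\epsilon<1$ and $n\ge1$.*

1. *In Case Study 2, in any dimension, the passing set $E$ of a lecture with $n$ items has $\nu(E)\le2\phi(L/n)$.*
2. *Let $I\subseteq\Lambda$ be a closed interval with $0<\nu(I)<2\phi(L/n)$. For all sufficiently large $d$, every task has a lecture with $n$ items under which all of $I$ passes.*

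**Proof:** For part 1, pad the expansion in Lemma 1 to $n$ terms using $b_j=s_j=0$. Then

$$1-f(\lambda)=\frac{P(\lambda)}{\prod_{j=1}^n(\lambda+s_j)}$$

with $P$ monic of degree $n$. By AM–GM, the denominator is at most $(1+\lambda)^n$.

Substitute $t=1/(1+\lambda)$ and let $Q(t)=t^nP(1/t-1)$. This polynomial has degree at most $n$ and $Q(0)=1$. It satisfies $|Q|\le\sqrt\epsilon$ on the image $E'$ of $E$. Assume $h=\nu(E)>0$, and note that $h=\int_{E'}dt/t$.

Let $\tau_0<\dots<\tau_n$ be the Chebyshev nodes of $[1,e^h]$. Since $E'$ is compact, we can choose $t_j\in E'$ with

$$\int_{E'\cap(0,t_j]}\frac{dt}t=\log\tau_j .$$

For $j>i$ this gives $t_j/t_i\ge\tau_j/\tau_i>1$. Hence $|1-t_j/t_i|\ge|1-\tau_j/\tau_i|$ for all $i\ne j$. Lagrange interpolation at the $t_j$ and (2) yield

$$1=Q(0)\le\sqrt\epsilon\sum_j\prod_{i\ne j}\Big|1-\frac{t_j}{t_i}\Big|^{-1}\le\sqrt\epsilon\;T_n(\coth(h/2)).$$

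Now apply (9).

For part 2, let $h=\nu(I)$. The substitution maps $I$ to an interval $[t_-,t_+]$ with $t_+/t_-=e^h$. Take

$$Q(t)=\frac{T_n\big(\frac{t_++t_--2t}{t_+-t_-}\big)}{T_n(\coth(h/2))},\qquad P(\lambda)=(1+\lambda)^nQ\Big(\frac1{1+\lambda}\Big).$$

Then $P$ is monic of degree $n$, and (9) gives $\max_I|P(\lambda)|/(1+\lambda)^n<\sqrt\epsilon$. By continuity, we can choose distinct $s_0,\dots,s_{n-1}\in(0,1]$ so close to 1 that

$$f(\lambda)=1-\frac{P(\lambda)}{\prod_j(\lambda+s_j)}$$

satisfies $\max_I|1-f|<\sqrt\epsilon$.

This $f$ is nonzero, has only simple poles and vanishes at infinity. So it has the form in Lemma 2 with $k=n-1$, and the resulting lecture has $n$ items. The number $B$ depends on neither $d$ nor the task, so the last term of (3) tends to zero as $d\to\infty$. ■

**Theorem 2** *Let $0<\epsilon<1$, let labels be unrestricted, and put*

$$n^*=\operatorname{arccosh}(\epsilon^{-1/2})\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

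*Then $TD(d,\epsilon)\ge\lceil n^*\rceil$ for every $d$, and $TD(d,\epsilon)\le\lfloor n^*\rfloor+1$ for all $d\ge d_0(\Lambda,\epsilon)$.*

**Proof:** We have $n^*=L/\phi(\frac12\log\kappa)$. So $\log\kappa\le2\phi(L/n)$ holds exactly when $n\ge n^*$, and likewise with strict inequalities. Apply both parts of Lemma 6 to $\Lambda$. ■

The two bounds coincide unless $n^*$ is an integer. For large $\kappa$ and small $\epsilon$,

$$n^*\sim\tfrac14\sqrt\kappa\,\log(1/\epsilon).$$

Both parameters therefore improve on (1). The dependence on accuracy becomes logarithmic, and the linear dependence on the spread of the class becomes a square root.

## 4 The Best Partition into Sections

Lemmas 5 and 6 bound the measure of the passing set without assuming that it is an interval. They therefore apply to arbitrary partitions.

### 4.1 The Rate in Every Dimension

**Theorem 3** *Theorem 1 holds with $PTD$ in place of $TD$, under the same assumptions.*

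**Proof:** The upper bounds follow from $PTD\le TD$. For the lower bounds, take Case Study 1 and a partition of finite total cost. Every section needs at least one item, so there are finitely many sections. The passing sets of their lectures cover $\Lambda$, so the corresponding fractions satisfy $\sum_i\mu_i\ge1$. Sum the bounds of Lemma 5. ■

For a fixed class, then, sections save at most a constant factor in the worst case, whatever the dimension. That factor can be large when the class is very diverse, as we show next.

### 4.2 The Optimal Sections in High Dimension

Let $\sigma=\log(1+\sqrt2)$. Then $\sinh\sigma=1$, so $\phi(\sigma)=\sigma$.

**Lemma 7** *For all $x>0$ we have $x\,\phi(x)\le\sigma^2$, with equality only at $x=\sigma$.*

**Proof:** The function $z\mapsto\log\sinh e^z$ is strictly convex, because $x\coth x$ is strictly increasing. Hence

$$\sinh^2\sqrt{x\phi(x)}\le\sinh x\,\sinh\phi(x)=1,$$

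with equality only if $x=\phi(x)$. ■

**Theorem 4** *Let $0<\epsilon<1$ and let labels be unrestricted. For every $d$,*

$$PTD(d,\epsilon)\ge\frac{L\log\kappa}{2\sigma^2}.$$

*For all $d\ge d_1(\Lambda,\epsilon)$,*

$$PTD(d,\epsilon)\le\Big\lceil\frac{\log\kappa}{2\sigma}\Big\rceil\Big(\Big\lfloor\frac L\sigma\Big\rfloor+1\Big).$$

*The upper bound is achieved by cutting $\Lambda$ at the points where $1+\lambda$ has grown by successive factors of $3+2\sqrt2$.*

**Proof:** In Case Study 2, Lemmas 6 and 7 show that a lecture with $n_i$ items has a passing set of $\nu$-measure at most $2\phi(L/n_i)\le2\sigma^2n_i/L$. As before, a partition of finite cost has finitely many sections, and their passing sets cover $\Lambda$. Summing gives the lower bound.

Since $e^{2\sigma}=3+2\sqrt2$, the stated cuts produce $\lceil\log\kappa/(2\sigma)\rceil$ intervals, each of $\nu$-measure at most $2\sigma$. For $n=\lfloor L/\sigma\rfloor+1$ we have $2\phi(L/n)>2\sigma$. Part 2 of Lemma 6 teaches each interval with $n$ items. ■

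The ratio of the two bounds tends to 1 as $\epsilon\to0$ and $\kappa\to\infty$. In that limit, for sufficiently large $d$,

$$PTD(d,\epsilon)\sim\frac{\log\kappa\,\log(1/\epsilon)}{4\log^2(1+\sqrt2)}.$$

The shape of the solution differs from the one-dimensional case. There, Zhu *et al.* [2017] found an optimal partition with one item per section, whose sections shrink with $\epsilon$. Here the sections do not depend on $\epsilon$, and greater accuracy comes from longer lectures.

One-item sections cannot benefit from extra features in Case Study 2. By Lemma 6, one item covers measure at most $2\phi(L)=\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}$, exactly the amount that appears in (1).

### 4.3 A Numerical Illustration

The simulation of Zhu *et al.* [2017] uses $\Lambda=[0.1,10]$, so $\kappa=10$. The table evaluates (1) and Theorems 2 and 4 for this interval, with unrestricted labels.

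| $\epsilon$ | $TD$, $d=1$ | $PTD$, $d=1$ | $n^*$ | $L\log\kappa/(2\sigma^2)$ | $TD=PTD$, large $d$ |
|---|---|---|---|---|---|
| $10^{-2}$ | 45 | 12 | 4.57 | 4.44 | 5 |
| $10^{-6}$ | 4945 | 1152 | 11.61 | 11.27 | 12 |

The first row starts from their values 45 and 12. With enough features, a single lecture of five items does better than their optimal partition. No partition improves on five in the worst case, in any dimension.

## 5 Discussions

The saving depends on how students are graded. Prediction error and the parameter error $\|\theta-\theta^*\|^2$ agree on the worst one-dimensional task, but they differ in higher dimension. Under parameter error with target $e_1$, condition (4) holds with $\omega$ replaced by $0$. Then (7) with $k=1$ gives $\Omega(\epsilon^{-1/2})$ items in every dimension. Our lectures do not make the students agree. They make them agree on what is tested.

The saving also depends on how students differ. Suppose they share $\lambda$ but shrink towards different prior means $me_1$, a regression analogue of the Bayesian class in [Zhu *et al.*, 2017]. The first coordinates learned by students $m$ and $m'$ differ by

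$$\lambda|m-m'|\,e_1^\top(X^\top X+\lambda I)^{-1}e_1\ge\frac{\lambda|m-m'|}{n+\lambda}.$$

Even the one-question test then requires $n\ge\lambda\big(|m-m'|/(2\sqrt\epsilon)-1\big)$ items in every dimension. The two kinds of diversity have the same $\epsilon^{-1/2}$ cost in one dimension, yet only diversity in prior strength can be hidden in this way.

Zhu *et al.* [2017] also raise the option of abandoning a fraction of the students. For students spread uniformly over a fixed $\Lambda$, Lemma 5 shows that abandoning any fixed fraction below one saves only a constant factor in the worst case.

Two questions remain open. Our constants in Theorem 1 depend on $\Lambda$, and we have not estimated the thresholds $d_0$ and $d_1$. It would be useful to have a bound that is sharp in $d$, $\epsilon$ and $\Lambda$ at once. Our teacher also synthesizes arbitrary inputs in the ball, and we do not know how much of the saving survives when inputs must come from a given pool.
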